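# Responsibility for Conjunctive Queries under Set Semantics Is Universal for Extension Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The responsibility of a tuple for a query answer is determined by the fewest deletions after which the answer depends on that tuple. For conjunctive queries without self-joins, computing it is either in PTIME or NP-hard. We study arbitrary conjunctive queries under set semantics.

Our main result concerns databases in which all tuples are endogenous. For every polynomial-time family of 3CNF formulas, the problem of extending a partial assignment is polynomial-time Turing equivalent to responsibility for one fixed conjunctive query. The query is hierarchical, and its resilience is in PTIME. Hence responsibility for some fixed query is equivalent to integer factoring, and the dichotomy does not extend to self-joins unless PTIME = NP.

Next, we show that, unless PTIME = NP, tractability of responsibility is undecidable, even if the input may declare arbitrary tuples exogenous. Finally, we refine the dichotomy without self-joins: responsibility is either a fixed expression of sums and minima, or at least as hard as bipartite matching.

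## 1. Introduction

A user who is surprised by a query answer wants to know which tuples matter most for it. Meliou, Gatterbauer, Moore and Suciu [18] proposed ranking tuples by *responsibility*, following Chockler and Halpern [9]. Their main theorem is a dichotomy: for each conjunctive query without self-joins, responsibility is in PTIME or NP-hard. Freire et al. [12] later corrected the criterion that separates the two cases. Both papers leave self-joins open.

**Example 1.1 (Self-joins).** The query q :- A(x), S(x,y), B(y) is *linear*: its atoms can be ordered so that each variable occupies an interval. Its responsibility is computed by network flow. If B is replaced by A, the query is still linear, but it encodes vertex cover [18].

One might expect self-joins only to move the border between flow problems and NP-hard problems. We show that they produce many other complexities. An *extension problem* asks whether a partial assignment extends to a model of a formula drawn from a fixed polynomial-time family. When all tuples are endogenous, every such problem is equivalent to responsibility for a linear query. Factoring is one example.

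Responsibility is often studied through *resilience*, the fewest deletions that make a query false [12]. The queries in our main theorem have PTIME resilience, so their complexity comes from the requirement that one witness survive. Figure 1 summarizes the results.

| Queries | Exogenous tuples | Why-So responsibility |
|---|---|---|
| w/o SJ, no dyad | whole relations | sums and minima, in LOGSPACE |
| w/o SJ, dyad | whole relations | matching-hard; PTIME or NP-hard by [12] |
| with SJ | none | every extension problem occurs |
| with SJ | none, or given in the input | tractability undecidable, unless PTIME = NP |

*Figure 1: Data complexity under set semantics. SJ stands for self-joins.*

**Contributions and outline.** After the definitions (Sect. 2), we give three results.

- We split the tractable side of the dichotomy for queries without self-joins (Sect. 3).
- We prove that responsibility realizes all extension problems when every tuple is endogenous (Sect. 4.1). This is our main theorem.
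- We rule out a decidable tractability criterion, with or without exogenous tuples in the input, unless PTIME = NP (Sect. 4.2).

Sect. 5 discusses earlier work and Sect. 6 concludes. Proofs not given in the text are in the Appendix.

## 2. Responsibility and Extension Problems

A database D is a finite *set* of tuples. Queries are Boolean and have no constants. We write q for a conjunctive query, and Q or U for a union of conjunctive queries. A *witness* is the image of one disjunct under a valuation into D.

A conjunctive query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. Hierarchical queries are linear.

**Definition 2.1 (Responsibility [18], resilience [12]).** Let Δ ⊆ D be the exogenous tuples, and let t ∈ D − Δ.

- A *contingency* for t is a set Γ ⊆ D − Δ such that D − Γ ⊨ Q and D − Γ − t ⊭ Q. Its minimum size is κ_Q(D,t;Δ). The *responsibility* of t is ρ_t = 1/(1 + κ_Q(D,t;Δ)).
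- The *resilience* res_Q(D;Δ) is the minimum size of a set Γ ⊆ D − Δ such that D − Γ ⊭ Q.

A minimum over the empty set is ∞. We omit Δ when it is empty.

A contingency preserves some witness W containing t. Therefore

$$\kappa_Q(D,t;\Delta)=\min_{W\ni t}\ \mathrm{res}_Q\bigl(D-t;\ (\Delta\cup W)-t\bigr).\tag{1}$$

We study the following problems for a fixed query.

- **RSP(Q), RES(Q):** compute κ_Q or res_Q when Δ = ∅.
- **RSPˣ(Q), RESˣ(Q):** the same, with Δ part of the input.
- **WIT(Q):** given D, a witness W and t ∈ W, compute res_Q(D − t; W − t).

We write ≤ and ≡ for polynomial-time Turing reducibility and equivalence.

**Definition 2.2 (Extension problem).** A *generator* G is a polynomial-time map from binary strings x to CNF formulas φ_x, on variables 1,…,n with n ≥ 1, with at most three literals per clause. The problem EXT(G) is: given x and a partial assignment α, does α extend to a model of φ_x?

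Partial assignments arise naturally here. Removing a tuple from the input has the same effect as placing it in the contingency in advance.

## 3. Complexity without Self-Joins

In this section each relation is entirely endogenous or entirely exogenous, as in the dichotomy of [18, 12]. Two variables are *adjacent* if they occur in a common atom.

**Definition 3.1 (Dyad).** Two endogenous atoms g, g′ form a *dyad* if a path of adjacent variables leads from Var(g) − Var(g′) to Var(g′) − Var(g) and avoids Var(g) ∩ Var(g′).

**Theorem 3.2 (Dyads).** *Let q be a conjunctive query without self-joins.*

1. *If q has no dyad, then κ_q is given by a fixed expression of membership tests, sums and minima over the active domain. In particular, it is computable in LOGSPACE.*
2. *If q has a dyad, then computing the size of a maximum bipartite matching reduces to responsibility for q in LOGSPACE.*

Bipartite matching is NL-hard [7]. Together with the dichotomy of [12], the theorem gives three cases: aggregation suffices, or responsibility is in PTIME but matching-hard, or it is NP-hard. The one query that [18] proves LOGSPACE-hard has a dyad.

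## 4. Complexity with Self-Joins

### 4.1 Which Complexities Occur?

**Theorem 4.1 (Universality).** *For every generator G there is a connected, hierarchical conjunctive query q such that RSP(q) ≡ EXT(G) and RES(q) is in PTIME.*

The difficult direction is the upper bound. It must hold on every database, including damaged encodings and encodings that are glued together. We proceed in four steps.

First, a query will only be able to enforce constraints that still involve a choice. We prepare the formula so that this is enough.

Fix d = 10. A *regular system* is a set of Boolean constraints (τ, ā), where ā is a d-tuple of variables and τ ⊆ {0,1}^d lists its permitted values. For each i ≤ d, every variable must be the i-th entry of exactly one constraint.

Let Ψ be a polynomial-time map from strings x to regular systems ψ_x, and define EXT(Ψ) as before. The problem LOC(Ψ) has the same input (x, α). It asks whether some extension of α satisfies all constraints *that have an entry unassigned by α*.

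**Lemma 4.2 (Localization).** *For every generator G there is such a map Ψ with EXT(G) ≤ EXT(Ψ) and LOC(Ψ) ≤ EXT(G).*

Second, we simulate Ψ by deletions. Each variable owns many *pairs* of tuples, which hold a private copy of x and of a computation that validates it. One tuple must be deleted from each pair, on the same side in all pairs of the variable. If even one pair has been resolved in advance, the variable has no choice left. A variable that still has a choice therefore has an intact copy.

**Definition 4.3 (Tame).** A union U = U₁ ∨ … ∨ U_m is *tame* if, for each j, one can compute res_{U_j}(D;Δ) and test whether it equals res_U(D;Δ) in PTIME.

**Lemma 4.4 (Simulation).** *For every Ψ there is a tame union U of hierarchical queries with EXT(Ψ) ≤ RES(U) ≤ LOC(Ψ).*

The union U contains a tuple Z whose deletion switches off the hard disjuncts. This gives no upper bound for responsibility, because the surviving witness may contain Z. The third step repairs this with one additional switch per disjunct.

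Call a union *admissible* if its disjuncts Q_j are hierarchical, each RESˣ(Q_j) is in PTIME, and no relation occurs in all of them.

**Lemma 4.5 (Switches).** *For every tame union U of hierarchical queries there is an admissible union Q such that RES(U) ≤ RSP(Q), WIT(Q) ≤ RES(U), and RES(Q) is in PTIME.*

The last step replaces the union by self-joins.

**Example 4.6 (Rotation).** Consider q :- A(u,v,x), B(v,u,y). Suppose there are too many tuples A(2,1,·) and B(2,1,·) to delete either group. Then q, on the values {u,v} = {1,2}, behaves like the union A(1,2,x) ∨ B(1,2,y).

With more disjuncts, a careless rotation would also simulate sub-unions of Q, which can be harder than Q. Our construction simulates only Q and its single disjuncts.

**Lemma 4.7 (Union elimination).** *From an admissible union Q one can compute a connected, hierarchical conjunctive query q such that:*

1. *RSP(Q) ≤ RSP(q);*
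2. *RES(q) ≤ RES(Q) and RESˣ(q) ≤ RESˣ(Q);*
3. *RSP(q) is in PTIME given oracles for WIT(Q) and RES(Q).*

*Proof of Theorem 4.1.* Apply the four lemmas in order. Since RES(Q) is in PTIME, so is RES(q), and

EXT(G) ≤ EXT(Ψ) ≤ RES(U) ≤ RSP(Q) ≤ RSP(q) ≤ WIT(Q) ≤ RES(U) ≤ LOC(Ψ) ≤ EXT(G). ∎

**Corollary 4.8 (Factoring).** *Let f be a partial function on strings whose output length is polynomially bounded and whose graph is in PTIME. Then RSP(q) is equivalent to computing f, for some hierarchical conjunctive query q. In particular, RSP(q) is equivalent to integer factoring for some such q.*

Here computing f includes reporting when it is undefined.

**Corollary 4.9 (No responsibility dichotomy).** *If PTIME ≠ NP, there are hierarchical conjunctive queries q₁, q₂, …, all with PTIME resilience, such that no RSP(q_i) is in PTIME or NP-hard, and RSP(q_{i+1}) is strictly easier than RSP(q_i).*

### 4.2 Can Tractability Be Recognized?

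The general model of [18] lets the user declare individual tuples exogenous. The proof of Theorem 4.1 does not apply there, since the user can protect every switch. A different construction tolerates this.

**Theorem 4.10 (Undecidability).** *From a two-counter machine, started with zero counters, one can compute a connected, hierarchical conjunctive query q such that:*

- *if the machine does not halt, then RSPˣ(q) is in PTIME;*
- *if it halts, then RSP(q) is NP-hard.*

Halting is undecidable for these machines [19], and RSP(q) is a special case of RSPˣ(q). So, unless PTIME = NP, neither tractability nor NP-hardness is decidable for either problem.

## 5. Related Work

Our work draws on results about *responsibility*, about *classes without a dichotomy*, and about *query evaluation*.

**Responsibility and resilience.** The closest results are the dichotomies without self-joins [18, 12]. Makhija and Gatterbauer [17] refine them by the relation of the given tuple, treat bag semantics, and give hardness certificates that also apply to self-joins. Bertossi and Salimi [3] determine the worst-case complexity of responsibility over all conjunctive queries.

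The published dichotomies with self-joins that we know of concern resilience. They cover binary queries with one relation occurring twice [13] and, under bag semantics, Berge-acyclic queries [6] and digraph queries [5]. We repeatedly use the observation from [13] that the resilience of a disconnected query is the minimum over its components.

**Classes without a dichotomy.** Feder and Vardi [11], and Bodirsky and Grohe [4], refute dichotomies by showing that a formalism is universal. Extension problems are close to the *run fitting problems* of Hernich et al. [14], who prove a version of Ladner's theorem [16] for them. The diagonalization in Corollary 4.9 is Ladner's.

**Query evaluation and dependencies.** The recursion in Theorem 3.2 is that of safe plans [10], and dyads resemble the non-hierarchical paths of Reshef et al. [21]. We use the fact that Datalog captures PTIME on words [20]. Encoding computations by keys and inclusions goes back to the undecidability of their implication problem [8]. Here these conditions are enforced by deletion costs.

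## 6. Conclusions

Under set semantics with all tuples endogenous, classifying responsibility for conjunctive queries would mean classifying every extension problem, including factoring. Three questions remain open. Our queries have large arity, so a dichotomy may hold for binary relations. For RSPˣ we prove undecidability, but we do not exhibit intermediate complexities. We also do not know whether every RSP(q) is equivalent to an extension problem.

# Appendix

## A. Nomenclature

| Symbol | Meaning |
|---|---|
| Δ, Γ, W | exogenous tuples, deleted tuples, witness |
| κ, res | minimum contingency size, resilience |
| φ_x, ψ_x | formula and regular system generated from x |
| R⁰, R¹ | the two relations of a name R |
| μ | number of full pairs |
| ⊑, N | inclusion, check |
| [n] | {1,…,n} |

## B. Proof without Self-Joins

*Proof of Theorem 3.2.*

**Part 1.** By (1), it suffices to express the resilience when arbitrary additional tuples are exogenous. We use induction, allowing constants in the query.

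- A disconnected query costs the minimum over its components.
- A ground atom costs 0, 1 or ∞.
- A component without endogenous atoms costs ∞ if it is true and 0 otherwise. This is a sum over valuations.

In any other component, every two endogenous atoms share a variable, since they would otherwise form a dyad. Fix an endogenous atom g. The sets Var(g′) ∩ Var(g), for endogenous g′, form a chain. Indeed, if those of g′ and g″ were incomparable, g would supply a one-edge path making g′, g″ a dyad.

Hence some variable y lies in all endogenous atoms of the component. The queries obtained by substituting different constants for y use disjoint endogenous tuples, so their costs add. None of them has a dyad.

**Part 2.** Take a shortest path y₀,…,y_k for a dyad g, g′. Its inner variables lie in neither atom. Given a bipartite graph, add an isolated edge (u₀,v₀). For each edge e = (u,v), let θ_e map y₀ to u, y_k to v, the inner variables to e, and all other variables to a constant ∗. Let D be the union of the images of the θ_e. Consecutive path variables share an atom, so these images are the only witnesses.

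Let t be the g-tuple of the added edge. A vertex cover of the original graph gives a contingency for t, consisting of the corresponding g-tuples and g′-tuples.

Conversely, a contingency meets the witness of every original edge. It contains no tuple made only of ∗, since such a tuple lies in every witness. Each other tuple lies only in witnesses whose edges share a vertex. So κ_q(D,t) is the vertex cover number, which equals the matching number by König's theorem. ∎

## C. Universality

### C.1 Localization

*Proof of Lemma 4.2.* Let φ_x have variables [n]. For b̄ ∈ [n]⁴ and j ∈ [4], create a variable (b̄,j), called a *copy* of b_j. Create three kinds of constraints.

- For each b̄, a *main constraint* on its four copies. It asserts every clause whose variables all occur in b̄, reading each variable from its first copy there.
- For a,b ∈ [n], let Col(a,b) be the set of copies (b̄,j) such that b_j = b and a occurs in b̄. Arrange this set in a path and equate consecutive members. Each such equality has a fresh third argument, which it ignores, called a *watcher* of a.
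- For each a, link the watchers of a by a path of plain equalities that starts at one copy of a.

The *row* of a consists of its copies and watchers. It is connected by equalities, because Col(a,a) contains all copies of a.

Constraints have at most four arguments. A variable occurs at most 1 + 2·4 + 1 = 10 times. Add unused variables or always-true constraints until the two are equally numerous. Then add ignored arguments until the incidence multigraph is 10-regular. A regular bipartite multigraph splits into perfect matchings in polynomial time. Use the i-th matching as the i-th argument position. This defines ψ_x.

The models of ψ_x are the assignments that are constant on rows and induce a model of φ_x. Assigning one copy of each assigned variable gives EXT(G) ≤ EXT(Ψ).

Now let (x,α) be an instance of LOC(Ψ). Call a constraint *active* if it has an unassigned entry. Let A be the set of a ∈ [n] whose row is entirely unassigned. These rows must be constant.

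In any other row, each unassigned variable is joined to an assigned one by a path of active equalities. Give it the value forced along one such path. Evaluate all active constraints whose non-ignored arguments lie outside the rows of A, and reject if one fails. Otherwise, accept if A = ∅.

Suppose A ≠ ∅, and let b ∉ A. For a ∈ A, the watchers make every equality of Col(a,b) active, so its members have one value. For a,a′ ∈ A, the sets Col(a,b) and Col(a′,b) intersect, as b̄ = (a,a′,b,b) shows. Thus this value, α′(b), does not depend on a.

It remains to satisfy the main constraints whose tuple b̄ meets A. They are all active, and each copy of a variable b ∉ A in them has value α′(b). They assert every clause, since a clause's variables and one member of A fit in a 4-tuple. So the answer is that of (x,α′) in EXT(G). ∎

### C.2 Patterns and Inclusions

A *pattern* is a conjunctive query without self-joins whose atoms can be ordered so that Var(g₁) ⊆ … ⊆ Var(g_r). Patterns are hierarchical. The *forest* of a pattern consists of all instances of its atoms over the active domain. The parent of θ(g_{l+1}) is θ(g_l).

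**Lemma C.1 (Forests).** *Suppose the deletable tuples are nodes of a given forest of bounded height, and those of each witness lie on one root-to-leaf path. Then the resilience is computable in PTIME. In particular, RESˣ is in PTIME for every pattern.*

*Proof.* A witness without deletable tuples gives ∞. Otherwise, compute bottom-up the optimal cost of each subtree, for each set of deleted ancestors. Check each witness at its lowest deletable tuple. ∎

A *name* R stands for two relations R⁰ and R¹. The *pair* R(c̄) is *present* if D contains R⁰(c̄) or R¹(c̄), and *full* if D contains both. Let μ be the number of full pairs. The *pair pattern* of R is R⁰(z̄), R¹(z̄).

An *inclusion* has the form R(z̄) ⊑ S₁(ȳ) ∨ … ∨ S_k(ȳ). The names are distinct, no atom repeats a variable, and one of the variable sets z̄, ȳ contains the other. For a value of the shared variables, let r count the matching *full* pairs on the left, and let s count the matching *present* pairs on the right. The inclusion *holds* if always r ≤ s.

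Its *check* N is the union of the patterns R⁰(z̄), R¹(z̄), S_l^β(ȳ), for all l and β ∈ {0,1}, and of the pair patterns of all names other than R.

**Lemma C.2 (Checks).** *RESˣ(N) is in PTIME. Moreover res_N(D) ≤ μ, with equality iff the inclusion holds.*

*Proof.* Every full pair not named R must lose a tuple. In addition, for each value of the shared variables, either the r full pairs each lose a tuple or the s present pairs disappear entirely. Different values concern disjoint tuples. Each option can be priced pair by pair, whichever tuples are exogenous. With no exogenous tuples, the total is μ − Σ max(0, r − s). ∎

### C.3 Simulation

We now prove Lemma 4.4. If ψ_x has variables [n′], let w_x be the word x10^{n′}. We identify the variables with its first n′ positions.

**The schema.** Every pair has an *owner*, which is one of its arguments. There are three kinds of names.

- The *value* name V(a), owned by a.
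- *Data* names, for each i ∈ [d], with ā = (a₁,…,a_d) and owner a_i:
  - X_i(ā), which carries the i-th value of a constraint;
  - C_{τ,i}(ā), for τ ⊆ {0,1}^d, which gives its type;
  - F_i(ā,u), L_i(ā,u), E_i(ā,u), S_i(ā,u,v), B_{0,i}(ā,u) and B_{1,i}(ā,u), which give the first position, last position, all positions, successors and letters of a word.
- *Work* names, which are the derived predicates of the program Π below. They are owned by their first argument.

There is also one unpaired nullary relation Z.

**The inclusions.**

- (I1) R_i(ā,z̄) ⊑ R_j(ā,z̄), for each kind R of data name and all i ≠ j.
- (I2) X_i(ā) ⊑ V(a_j), for all i and j.
- (I3) F_i(ā,u) ⊑ X_i(ā), and L_i(ā,u) ⊑ X_i(ā), and S_i(ā,u,v) ⊑ E_i(ā,u).

Let N₁,…,N_k be their checks.

**The program.** We use the following theorem [20; 1, Sect. 17.4]. Represent a nonempty binary word by relations *first*, *last*, *succ*, *bit*₀ and *bit*₁ on its positions. Then every polynomial-time map from words to d-ary relations on their positions is computed by a Datalog program. The usual statement permits negated input atoms. On words these can be eliminated, using the other letter and the transitive closure of *succ*.

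Apply the theorem to the relations Legal_τ. On a word w_x, Legal_τ contains the tuples ā with (τ,ā) ∈ ψ_x. On all other words it is empty.

Let āⁱ be a tuple with a in position i and fresh variables elsewhere. The program Π reads the present data pairs. For R ∈ {F, L, S, B₀, B₁} and γ ∈ {0,1}, it has the rules

$$\begin{aligned}
R^*(a,\bar z)&\leftarrow \textstyle\bigwedge_{i\in[d]}\bigl(X_i(\bar a^i)\wedge R_i(\bar a^i,\bar z)\bigr)\\
\mathrm{In}(a,u)&\leftarrow F^*(a,u),\ B^*_\gamma(a,u)\\
\mathrm{In}(a,v)&\leftarrow \mathrm{In}(a,u),\ S^*(a,u,v),\ B^*_\gamma(a,v).
\end{aligned}$$

It defines *first*, *last*, *succ* and *bit*_γ by restricting the starred relations to In(a,·). It runs the programs for Legal_τ on these, with a as an extra first argument everywhere. Finally, for all i and τ, it has

$$\begin{aligned}
\mathrm{Ok}_i(a)&\leftarrow X_i(\bar a^i),\ C_{\tau,i}(\bar a^i),\ \mathrm{Legal}_\tau(a,\bar a^i)\\
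\mathrm{Goal}(a)&\leftarrow \mathit{last}(a,u),\ \mathrm{Ok}_1(a),\dots,\mathrm{Ok}_d(a).
\end{aligned}$$

All atoms of a rule have owner a.

We normalize Π. Take a rule h ← g₁,…,g_r with variables z̄, where a comes first. Using fresh *auxiliary* predicates, replace it by

A₀(z̄) ← true;  A_l(z̄) ← A_{l−1}(z̄), g_l for l ∈ [r];  h ← A_r(z̄).

Variables range over the active domain.

Each normalized rule yields a *test pattern*. It consists of V⁰(a), V¹(a), the head with superscript 0, and the work atoms of the body with superscript 1. If the body has a data atom, we make two patterns, containing that atom with superscript 0 and 1 respectively. One further test pattern is V⁰(a), V¹(a), Goal¹(a).

Let N₀ be the union of the test patterns and the pair patterns of all names other than V.

An owner a with V(a) full *fails* if one can choose one tuple from each of its other present pairs so that, together with V⁰(a) and V¹(a), no test pattern is matched.

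**Lemma C.3 (Tests).** *Failure is decidable in PTIME, and res_{N₀}(D) is μ minus the number of failing owners. Moreover, let V(a) be full.*

1. *If all present pairs of a are full and a does not fail, then Π derives Goal(a).*
2. *If Π derives Goal(a) and all work pairs of a over the active domain are present, then a does not fail.*

*Proof.* Regard a present work pair as true if its 1-tuple is chosen. A pair that is not full is then a constant. The test patterns say that Goal(a) is not true, and that each rule instance whose pairs are all present is satisfied. This is a Horn formula, so failure is in PTIME.

For item 1, suppose Goal(a) is not derived. Making exactly the derived atoms true shows that a fails. For item 2, induction on derivations forces every derived atom to be true, including Goal(a).

For the resilience, let K ⊆ D falsify N₀. If a present pair with owner a has no tuple in K, restore one. If V(a) is full in K, also remove V¹(a). This does not shrink K. It keeps N₀ false, because every test witness that contains the restored tuple needs the full pair V(a).

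Hence some largest K meets every present pair. It contains exactly one tuple of each, except that it can keep V(a) full precisely when a fails. The choices for different owners are independent. ∎

**The query.** Let M be the union of the following patterns.

- (M1) The pair patterns of all names.
- (M2) V^β(a), R^{1−β}(z̄), for all β and all names R ≠ V. Here z̄ consists of distinct variables, with a in the owner position.
- (M3) The following, for all i and with all choices of superscripts:
  - L_i(ā,u), S_i(ā,u,v);
  - B_{0,i}(ā,u), B_{1,i}(ā,u);
  - C_{τ,i}(ā), C_{τ′,i}(ā), for τ ≠ τ′.
- (M4) C_{τ,1}^γ(ā), X₁^{β₁}(ā), …, X_d^{β_d}(ā), for all τ, γ and (β₁,…,β_d) ∉ τ.

Define

$$U=(Z\wedge M)\ \vee\ (N_0\wedge N_1\wedge\dots\wedge N_k).$$

Multiplied out, U is a union of conjunctions of patterns on disjoint variables. We count the atom Z as a pattern. All disjuncts are hierarchical.

Let ν = min_l res_{N_l}(D). By Lemmas C.2 and C.3, ν is computable in PTIME and ν ≤ μ. Call D *tight* if ν = μ. This means that all inclusions hold and no owner fails.

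If Z ∉ D, then res_U(D) = ν. Suppose Z ∈ D. Every witness of any N_l contains a full pair, so falsifying M falsifies all N_l. Thus

res_U(D) = min(1 + ν, res_M(D)).

By (M1), res_M(D) ≥ μ. Equality holds iff M is false on some *selection*, meaning a choice of exactly one tuple from each present pair. Consequently:

- if D is not tight, then res_U(D) = 1 + ν;
- if D is tight, then res_U(D) is μ when some selection falsifies M, and μ + 1 otherwise.

**EXT(Ψ) ≤ RES(U).** Given (x,α), take the positions of w_x as the domain. Include Z and the following full pairs.

- For each variable a: V(a) and all work pairs owned by a.
- For each constraint (τ,ā) and each i: X_i(ā), C_{τ,i}(ā), and the pairs with index i and prefix ā that describe w_x.

For each assigned variable a, remove the tuple V^{1−α(a)}(a).

All inclusions hold, (I2) because ψ_x is regular. No owner fails, by Lemma C.3(2). So D is tight, and no pattern (M3) is matched. The selections that avoid (M2) correspond to the extensions of α. Such a selection avoids (M4) iff the extension satisfies ψ_x.

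**RES(U) ≤ LOC(Ψ).** Let D be an arbitrary tight database. We must decide whether some selection falsifies M. Whether (M3) is matched does not depend on the selection. If it is, we answer no.

Suppose V(a) is present. By (M2), all selected tuples of a must have the same superscript, which we call its *value*. A value is possible if every present pair of a has the corresponding tuple. If no value is possible, we answer no. Call a *fixed* if exactly one value is possible, and *free* if both are. All present pairs of a free owner are full.

If V(a) is absent, then a owns no full X-pair, by (I2) with j = i. The choices in its pairs then do not affect M. So it remains to give values to the free owners while avoiding (M4).

*Claim 1. A free owner a determines a string x and a list of distinct elements that spells w_x. Identifying these elements with positions, a is a variable of ψ_x. For each i, it owns exactly one pair X_i(āⁱ). The tuple āⁱ belongs to a constraint (τ,āⁱ) of ψ_x, and C_{τ,i}(āⁱ) is present.*

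By Lemma C.3(1), Π derives Goal(a). So a owns an X_i-pair for each i, and by (I2) it owns only one. By (I3) and (M3), the data with index i and prefix āⁱ have these properties:

- there is at most one first element and at most one last element;
- each element has at most one successor and at most one letter;
- the last element has no successor.

The set In(a,·) is an initial segment of the walk from the first element. It contains the last element, since Goal(a) is derived. The walk stops there, so it has no repetition. Thus the programs for Legal_τ run on a genuine word. Since the atoms Ok_i(a) are derived, this word is some w_x and the tuples āⁱ are as claimed.

*Claim 2. Every entry of āⁱ is fixed or free. The free entries have the same list and string as a. Avoiding (M4) at āⁱ means exactly that the values of the entries satisfy τ.*

By (I2), every entry has its V-pair present. By (I1), all pairs X_j(āⁱ) and the pair C_{τ,1}(āⁱ) are present. By (M3), no other C_{τ′,1}(āⁱ) is present. This proves the first and third assertions.

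Let the j-th entry b be free. Then āⁱ is also the j-th tuple of b. By (I1), the description of a's word is present with index j and prefix āⁱ. So is the description of b's word. The uniqueness properties above, applied to b, show that the two lists and their letters coincide. This proves the claim.

At tuples ā where no free owner has an X-pair, we evaluate (M4) directly. Next, join each free owner to the free entries of its d tuples.

By Claim 2, each connected component is a set of variables of one system ψ_x. By Claim 1 and regularity, its tuples are exactly those of the constraints that meet the component. All their other entries are fixed.

Leave the component unassigned, give the fixed entries their values, and set all remaining variables to 0. This is an instance of LOC(Ψ). Distinct components are independent, so one oracle call per component suffices.

**U is tame.** A disjunct U_j is a conjunction of patterns. Its resilience r_j is the minimum of theirs, which Lemma C.1 computes.

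We always have res_U(D;Δ) ≥ r_j, so assume r_j is finite. A set Γ of size r_j that falsifies U falsifies some pattern P of U_j and is optimal for P. It therefore contains only instances of atoms of P. So it suffices to compute res_U, for each such P, when all other tuples are also exogenous.

If P is Z, at most one tuple is deletable. Otherwise Z is not deletable. We must then falsify M if Z ∈ D, and some N_l if Z ∉ D. Lemma C.2 handles N₁,…,N_k.

For M and N₀ we apply Lemma C.1 with the forest of P. There is one exception. If P is X_i⁰(ā), X_i¹(ā), V^β(a_j) with j ≠ i, we replace it by the pattern with j = i, whose atoms have the same instances.

After this replacement, any two relations of P are joined in the same way in every pattern of M or N₀ that contains both:

- R⁰ and R¹ have equal arguments.
- A V-atom is joined to the owner of the other atom.
- For two data atoms, one argument list is a prefix of the other.
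- In every remaining case, one relation is A_l⁰ or A_l¹ for an auxiliary predicate. Apart from its pair pattern, such a relation occurs only in the patterns of a single normalized rule.

Hence any two deletable tuples of a witness are comparable in the forest, and Lemma C.1 applies. This completes the proof of Lemma 4.4. ∎

### C.4 Switches

*Proof of Lemma 4.5.* Let U = U₁ ∨ … ∨ U_m. We may assume m ≥ 2. With new nullary relations T, Y₁,…,Y_m, put

$$Q=\Bigl(T\wedge\bigwedge_i Y_i\Bigr)\ \vee\ \bigvee_{j}\Bigl(U_j\wedge\bigwedge_{i\ne j}Y_i\Bigr).$$

This union is admissible. Deleting Y₁ and Y₂ falsifies it, so RES(Q) is solved by trying all sets of at most two tuples. Also, κ_Q(D ∪ {T,Y₁,…,Y_m}, T) = res_U(D). This gives RES(U) ≤ RSP(Q).

For an instance of WIT(Q), put D′ = D − t and Δ = W − t.

*Case 1: some Y_i is missing from D′.* Only the disjunct containing U_i can be true, and its resilience is in PTIME.

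*Case 2: all Y_i are in D′, and W is the witness of the first disjunct.* Then t = T, and the answer is res_U(D′).

*Case 3: all Y_i are in D′, and W is a witness of the disjunct containing U_j.* Then Y_j is the only deletable Y-tuple. Let r_j = res_{U_j}(D′;Δ) and r = res_U(D′;Δ), so that r ≥ r_j.

If we delete Y_j, the total cost is 1 + r_j. If we keep it, the cost is r, plus 1 if T ∈ D′. The optimum is therefore r_j if T ∉ D′ and r = r_j, and 1 + r_j otherwise. Tameness decides this in PTIME. ∎

### C.5 Union Elimination

*Proof of Lemma 4.7.* Let Q = Q₁ ∨ … ∨ Q_m, and choose a prime p > 2^{m+1}. Put Σ = {2¹,…,2^m} ⊆ ℤ_p. The differences 2^j − 2^k, for j ≠ k, are distinct integers of absolute value below 2^m. So they are distinct modulo p; that is, Σ is a Sidon set.

For r ∈ ℤ_p, let I_r = {j} if r = 2^j ∈ Σ, and let I_r = [m] otherwise.

Let ū be a tuple of p variables, and let σ rotate a p-tuple by one place. For each r and each j ∈ I_r, take a copy of Q_j with fresh variables and one more fresh variable h. In this copy, replace each atom R(z̄) by R(σ^r ū, h, z̄). Let q be the conjunction of all copies. Every atom contains all of ū, so q is connected and hierarchical.

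**Decomposition.** Call the tuples with a given prefix c̄ of length p a *sheet*. Those that also agree on the next argument form a *slice*, which we regard as a database for Q. We say that Q_j holds in a sheet if it holds in one of its slices.

Each witness of q lies within one σ-orbit of sheets. So resilience is a sum over orbits, and an orbit has size 1 or p. On an orbit of size 1, q is false iff some Q_j is false.

Index an orbit of size p by ℤ_p, in the order of rotation. Say that (i,j) *blocks* the shift g ∈ ℤ_p if j ∈ I_{i−g}. Call a set of pairs (i,j) *blocking* if it blocks every shift. Then q is false on the orbit iff

{(i,j) : Q_j is false in sheet i}

is blocking. Note that if (i,j) does not block g, then i − g ∈ Σ.

*Claim. A set {i} × J is blocking iff J = [m]. Every other minimal blocking set has at most one pair on each sheet.*

Among the pairs on sheet i, the shift i − 2^j is blocked only by (i,j). Every other shift is blocked by all of them. This proves the first assertion.

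For the second, suppose a minimal blocking set contains (i,j), (i,j′) and (i′,j″), with j ≠ j′ and i ≠ i′. By minimality, some shift g is blocked only by (i,j), and a different shift g′ is blocked only by (i,j′). Then i − g, i′ − g, i − g′ and i′ − g′ all lie in Σ. This writes i − i′ ≠ 0 as a difference of elements of Σ in two ways, a contradiction.

There are constantly many minimal blocking sets. The cost of realizing one is a sum over sheets and their slices. By the claim, res_q(D;Δ) is therefore computable in PTIME from two kinds of numbers:

- the cost of falsifying one Q_j in a sheet, which is in PTIME by admissibility;
- the cost of falsifying all of Q in a sheet whose orbit has size p.

This proves item 2.

**Item 3.** By (1), we need the numbers of the second kind for D − t with Δ = W − t, where W is a witness of q containing t. Outside the orbit of W no tuple is exogenous, so RES(Q) gives them.

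Within that orbit, W meets each sheet in one witness W_j of Q_j for each j ∈ I_r, where r depends on the sheet. If some W_j omits t, the cost is ∞. Otherwise, the relation of t occurs in every Q_j with j ∈ I_r. By admissibility, I_r is then a singleton. The slice containing t is an instance of WIT(Q), and the other slices are instances of RES(Q).

**Item 1.** Given (D,t), choose an orbit of size p. Make D the only slice of sheet 0. Give each other sheet |D| + 1 slices, each satisfying all Q_j.

After at most |D| deletions, all Q_j still hold in the other sheets. By the claim, q is then true iff Q is true on what remains of D. Hence κ_Q(D,t) equals the new value κ_q if that value is less than |D|, and is ∞ otherwise. ∎

## D. Other Responsibility Proofs

*Proof of Corollary 4.8.* Given x, build a circuit that accepts exactly a fixed-length code of f(x). Let φ_x be its standard CNF encoding, with one variable per gate. Then φ_x has one model if f(x) is defined, and none otherwise.

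The model is computable from f(x), so EXT(G) reduces to f. Conversely, EXT(G) tells whether the model exists and reveals it bit by bit. Now apply Theorem 4.1. For factoring, let f return the sorted list of prime factors. Its graph is in PTIME because primality is [2]. ∎

*Proof of Corollary 4.9.* Let Λ ⊆ ℕ be decidable in PTIME on unary inputs. Consider the generator that returns the 3CNF formula coded by x if there is one and |x| ∈ Λ, and a fixed unsatisfiable formula otherwise. Let E_Λ be its extension problem. Then E_ℕ is NP-complete, and E_{Λ′} ≤ E_Λ whenever Λ′ ⊆ Λ.

Suppose E_Λ is not in PTIME. We construct Λ′ ⊆ Λ such that E_{Λ′} is not in PTIME and E_Λ does not reduce to it. Iterating from Λ = ℕ and applying Theorem 4.1 then proves the corollary.

Enumerate the clocked polynomial-time oracle machines 𝒜₀, 𝒜₁, …. We define a function r with r(0) = 0, and set Λ′ = {n ∈ Λ : r(n) is even}. To compute r(n+1), spend n steps on a brute-force search through the instances, looking for the following.

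- If r(n) = 2k: an instance of E_{Λ′} on which 𝒜_k errs with the empty oracle.
- If r(n) = 2k+1: an instance of E_Λ on which 𝒜_k errs with oracle E_{Λ′}.

The search uses the table r(0),…,r(n), and it stops if it needs a later value. Put r(n+1) = r(n) + 1 if it succeeds, and r(n+1) = r(n) otherwise. Thus Λ′ is in PTIME.

If r is eventually 2k, then E_{Λ′} is in PTIME and differs from E_Λ on finitely many instances. If r is eventually 2k+1, then E_{Λ′} is finite and E_Λ reduces to it. Both contradict the assumption on E_Λ. So r is unbounded, and every machine errs as required. ∎

*Proof of Theorem 4.10.* Add a third counter that is incremented after each original step, so that no configuration repeats. Each non-halting state has either one increment transition, or a decrement transition and a zero transition for the same counter.

**Encoding a run.** Let c̄ = (c₁,c₂,c₃), and let y, y′ be time stamps. We use the following inclusions, and call their names *machine names*.

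- Start(y,c̄) ⊑ Conf_{s₀}(y,c̄) for the initial state s₀, and Start(y,c̄) ⊑ Zero(c_k) for each k.
- Pred(u,v) ⊑ Node(u).
- Conf_s(y,c̄) ⊑ ⋁_δ Step_δ(y,c̄,y′,c′), for each non-halting state s, where δ ranges over its transitions.
- For a transition δ on counter k with target s′, an inclusion of Step_δ(y,c̄,y′,c′) in Conf_{s′}(y′,c̄′), where c̄′ is c̄ with c_k replaced by c′.
- Further inclusions of Step_δ(y,c̄,y′,c′): in Pred(c′,c_k) for an increment; in Pred(c_k,c′) for a decrement; and in each of Zero(c_k) and Zero(c′) for a zero transition.

A *record* is a finite set of full pairs that satisfies these inclusions, contains a Start pair, and never contains both Zero(u) and Pred(u,v).

A record exists iff the machine halts. Given a halting run, use a fresh time stamp at each step. Use a fresh counter element initially, at each increment, and at each zero transition. Each element is decremented or found to be zero at most once, so all the counts are at most one.

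Conversely, in a record Pred is a partial function. Say that u represents ℓ if ℓ applications of Pred lead from u to a Zero element. This number is unique. By induction, every configuration of the run is represented by a Conf pair. The configurations are distinct and the record is finite, so the run is finite.

**The query.** Let N₁,…,N_k be the checks of these inclusions, over the machine names. Add nullary relations V⁰ and V¹. Give all these relations two more leading arguments a, b, which we do not display. Let Q be the union of:

1. N₁ ∧ … ∧ N_k, where the conjuncts share only a and b;
2. A(a), V¹; and A(b), V⁰;
3. A(a), V⁰, R¹(z̄); and A(b), V¹, R⁰(z̄), for each machine name R;
4. A(a), V⁰, Zero⁰(u), Pred⁰(u,v);
5. V⁰, V¹, Start^β(z̄), for β ∈ {0,1};
6. a new nullary atom T.

Items 2–6 are patterns. The resilience of a disjunct of item 1 is a sum, over (a,b), of minima over patterns. So Q is admissible. Let q be given by Lemma 4.7.

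**Local costs.** Fix D, Δ and a prefix (a,b). Among the tuples with this prefix, define these costs:

- ν, for falsifying item 1;
- ω, for falsifying item 1 and removing all Start tuples;
- u₀, for removing all machine 1-tuples and all matches of Zero⁰(u), Pred⁰(u,v);
- u₁, for removing all machine 0-tuples;
- v_β ∈ {0,1,∞}, for removing V^β.

All are in PTIME by Lemmas C.1 and C.2. Also u₀, u₁ ≥ ν, since item 1 needs a full pair.

Let g(p,p′) be the optimal cost within this prefix, where p, p′ ∈ {0,1} indicate whether A(a) and A(b) remain. Then

$$\begin{aligned}
g(0,0)&=\min(\omega,\ \nu+v_0,\ \nu+v_1), & g(1,0)&=v_1+\min(u_0,\ \nu+v_0),\\
g(1,1)&=\nu+v_0+v_1, & g(0,1)&=v_0+\min(u_1,\ \nu+v_1).
\end{aligned}$$

Apart from the cost of removing T, res_Q(D;Δ) is the minimum, over one bit per element, of the sum of these functions and the costs of removing A-tuples.

*Case A: the machine does not halt.* We show that every g is submodular:

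g(0,0) + g(1,1) ≤ g(1,0) + g(0,1).

We may assume the right side is finite. If u₀ ≥ ν + v₀, then g(1,0) = g(1,1) and g(0,1) ≥ ν + v₀ ≥ g(0,0). The case u₁ ≥ ν + v₁ is symmetric.

Otherwise v₀ = v₁ = 1 and u₀ = u₁ = ν is finite. So no machine tuple with this prefix is exogenous. If μ counts the full machine pairs with this prefix, then

ν ≤ μ ≤ (number of machine 1-tuples) ≤ u₀ = ν,

and likewise for the 0-tuples. Hence all present machine pairs are full, all inclusions hold by Lemma C.2, and no Zero element has a Pred pair. No record exists, so there is no Start pair. Then ω = ν, and both sides equal 2ν + 2.

If g(1,0) or g(0,1) is infinite, so is g(1,1). One bit is then forced to 0, and g becomes a unary cost. Otherwise g is finite. A sum of unary costs and finite submodular functions of two Boolean variables is minimized by a minimum cut [15].

Thus RESˣ(Q) is in PTIME. By Lemma 4.7(2) and (1), so is RSPˣ(q).

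*Case B: the machine halts.* Fix the record of its run, with μ pairs. Given a graph with edge set E, orient its edges. Let D contain T and a tuple A(a) for each vertex a. For each edge (a,b), add V⁰, V¹ and a copy of the record, all with prefix (a,b).

For each edge, ν = u₀ = u₁ = μ and v₀ = v₁ = 1. Start occurs on no right-hand side, so removing its single pair preserves all inclusions. Hence ω = 2 + (μ − 1), and

g(p,p′) = μ + 1 + pp′.

The minimum of the number of removed vertices plus the number of uncovered edges is the vertex cover number. So κ_Q(D,T) is |E|(μ+1) plus the vertex cover number of the graph. By Lemma 4.7(1), RSP(q) is NP-hard. ∎
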